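# A SHORT PROOF OF THE EQUILIBRIUM THEOREM FOR STATIC PREDICTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a static prediction game, a learner chooses a linear model while an adversary perturbs the data to which the model is applied. Brückner, Kanzow, and Scheffer gave conditions under which this game has exactly one Nash equilibrium. Their proof splits the pseudo-Jacobian of the game into three matrices and computes the entire spectrum of one of them. We prove their theorem, under the same hypotheses, without forming the pseudo-Jacobian. The product rule for differences yields one inequality for each training instance, and the Cauchy–Schwarz inequality combines these inequalities. Existence and uniqueness then follow together from the contraction principle. The argument also covers losses that are not twice differentiable, such as the Huber loss.

**Key Words:** Static Prediction Games, Nash Equilibrium, Strong Monotonicity

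## 1. Introduction

A classifier that is deployed against spam or fraud changes the data it will later see, because those who produce the data adapt to it. Static prediction games describe this situation by two players who move simultaneously. A *learner* selects a weight vector, and a *data generator* moves the training instances in feature space. Each pays a loss that depends on both moves, plus a penalty on their own move. A Nash equilibrium is a useful recommendation in such a game only if the players can agree on it without communicating, which is why its uniqueness matters.

Brückner and Scheffer (2009) proposed conditions for uniqueness. Brückner et al. (2011, 2012) found a gap in that argument and proved a revised result, Theorem 8 of their paper; we follow the numbering of the 2011 preprint. They obtain existence from a general theorem on convex games. For uniqueness they use the criterion of Rosen (1965), which asks for a positive definite pseudo-Jacobian. They write this matrix as a sum of three and devote a lemma to each summand. The hardest summand is symmetrized and rescaled by Sylvester's law of inertia, and all of its eigenvalues are then determined with their multiplicities. Rota Bulò et al. (2017) extend the model to randomized players. They also work with the pseudo-Jacobian, and their Lemma 1 rests on the roots of a characteristic polynomial. We know of no earlier proof of the theorem that avoids the pseudo-Jacobian.

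This paper compares two pairs of actions directly. For each training instance, the contributions of the two losses add up to just two terms. One is nonnegative by convexity, and the other is small enough to be absorbed by the regularizers. This identity replaces the matrix decomposition and the spectral computation. Apart from calculus, we need only the projection onto a convex set and Banach's contraction principle.

Several ingredients are borrowed. Monotonicity of a weighted pseudo-gradient is Rosen's route to uniqueness. The particular weights, and the formulation of this game as a variational inequality, are those of Brückner et al. (2011). The contraction argument goes back to Lions and Stampacchia (1967); see also Section 12.1 of Facchinei and Pang (2003). We reproduce it in full. Our Lemma 1 is a two-player relative of the fact that a Lipschitz convex function of a smooth map is weakly convex (Drusvyatskiy and Paquette, 2019, Lemma 4.2). Behind it is also the familiar fact that a bilinear zero-sum term does not affect monotonicity (see, *e.g.,* Bemporad and Tatarenko, 2026, Lemma 4.1).

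Section 2 defines the game, and Section 3 contains the complete proof. Sections 4 and 5 record what the proof gives for computing the equilibrium and for specific losses. Section 6 concludes.

## 2. Problem Setting

The players are the learner ($v=-1$) and the data generator ($v=+1$). A training sample with labels $y_1,\dots,y_n\in\mathcal Y=\{-1,+1\}$ is fixed. The learner chooses $\mathbf w\in\mathcal W\subset\mathbb R^m$. The data generator chooses transformed feature vectors $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)\in\mathcal F^n$, where $\mathcal F\subset\mathbb R^m$. Their costs are

$$
\begin{aligned}
\theta_{-1}(\mathbf w,\mathbf x)&=\sum_{i=1}^n c_{-1,i}\,\ell_{-1}(\mathbf w^{\mathsf T}\mathbf x_i,y_i)+\rho_{-1}\Omega_{-1}(\mathbf w),\\
\theta_{+1}(\mathbf w,\mathbf x)&=\sum_{i=1}^n c_{+1,i}\,\ell_{+1}(\mathbf w^{\mathsf T}\mathbf x_i,y_i)+\rho_{+1}\Omega_{+1}(\mathbf x),
\end{aligned}
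$$

with cost factors $c_{v,i}>0$ and regularization parameters $\rho_v>0$. Brückner et al. write $\phi(\mathcal X)$, $\dot{\mathbf x}$, $\hat\theta_v$, $\hat\Omega_v$ for our $\mathcal F$, $\mathbf x$, $\theta_v$, $\Omega_v$. We suppress the dependence of $\Omega_{+1}$ on the untransformed sample.

A point $\mathbf u=(\mathbf w,\mathbf x)$ of $\mathcal U:=\mathcal W\times\mathcal F^n$ is a *Nash equilibrium* if $\mathbf w$ minimizes $\theta_{-1}(\cdot,\mathbf x)$ over $\mathcal W$ and $\mathbf x$ minimizes $\theta_{+1}(\mathbf w,\cdot)$ over $\mathcal F^n$.

Primes denote derivatives of $\ell_v(z,y)$ in $z$, and $\nabla_i$ is the gradient in $\mathbf x_i$. All norms are Euclidean. The set of attainable decision values is $\mathcal Z:=\{\mathbf w^{\mathsf T}\mathbf a:\mathbf w\in\mathcal W,\ \mathbf a\in\mathcal F\}$.

## 3. The Nash Prediction Game

The following hypotheses are Assumptions 2 and 3 of Brückner et al. (2011).

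**Assumption 1** *For $v\in\{-1,+1\}$:*

1. *each loss $\ell_v(\cdot,y)$ is convex and twice continuously differentiable on $\mathbb R$;*
2. *$\Omega_v$ is twice continuously differentiable and uniformly strongly convex: the smallest eigenvalue of its Hessian has infimum $\lambda_v>0$ over the action space of player $v$;*
3. *$\mathcal W$ and $\mathcal F$ are nonempty, compact, and convex.*

The set $\mathcal Z$ is then a compact interval, being a continuous image of $\mathcal W\times\mathcal F$. Let

$$
\tau:=\max_{z\in\mathcal Z,\;y\in\mathcal Y}\tfrac12\left|\ell'_{-1}(z,y)+\ell'_{+1}(z,y)\right|,
\qquad
C:=\sum_{i=1}^n c_{-1,i}\,c_{+1,i}.
$$

**Assumption 2** *The two cost functions are related as follows:*

1. *$\ell''_{-1}(z,y)=\ell''_{+1}(z,y)$ for all $z\in\mathcal Z$ and $y\in\mathcal Y$;*
2. *$\rho_{-1}\rho_{+1}\lambda_{-1}\lambda_{+1}>\tau^2C$;*
3. *for each $i$, either $c_{-1,i}=c_{+1,i}$, or $\nabla_i\Omega_{+1}$ does not depend on any $\mathbf x_j$ with $j\ne i$.*

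Brückner et al. impose the second condition for each $\mathbf w$ separately. This is equivalent, since the maximum defining $\tau$ is attained. In the third condition, the alternative that holds may vary with $i$.

### 3.1 Comparing Two Pairs of Actions

We regard

$$
z_i:=\mathbf w^{\mathsf T}\mathbf x_i,\qquad p_i:=\ell'_{-1}(z_i,y_i),\qquad q_i:=\ell'_{+1}(z_i,y_i)
$$

as functions of $\mathbf u$. With weights $r_i:=c_{-1,i}/c_{+1,i}$, the *pseudo-gradient* $\mathbf g=(\mathbf g_0,\dots,\mathbf g_n)$ has the blocks

$$
\begin{aligned}
\mathbf g_0&:=\nabla_{\mathbf w}\theta_{-1}=\sum_{i=1}^n c_{-1,i}\,p_i\mathbf x_i+\rho_{-1}\nabla\Omega_{-1},\\
\mathbf g_i&:=r_i\nabla_i\theta_{+1}=c_{-1,i}\,q_i\mathbf w+\rho_{+1}r_i\nabla_i\Omega_{+1}\qquad(i=1,\dots,n).
\end{aligned}\tag{1}
$$

Fix any two points $\mathbf u,\tilde{\mathbf u}\in\mathcal U$. For a function $f$ on $\mathcal U$, write $\Delta f:=f(\tilde{\mathbf u})-f(\mathbf u)$ and $\bar f:=\frac12\big(f(\tilde{\mathbf u})+f(\mathbf u)\big)$. Every bilinear product obeys the rule

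$$
\Delta(fh)=(\Delta f)\,\bar h+\bar f\,\Delta h.\tag{2}
$$

We bound the contribution of the losses to $\Delta\mathbf u^{\mathsf T}\Delta\mathbf g$ first, and then that of the regularizers.

**Lemma 1** *Under Assumptions 1 and 2, for every $i$,*

$$
\Delta\mathbf w^{\mathsf T}\Delta(p_i\mathbf x_i)+\Delta\mathbf x_i^{\mathsf T}\Delta(q_i\mathbf w)\ \ge\ -2\tau\,\|\Delta\mathbf w\|\,\|\Delta\mathbf x_i\|.
$$

**Proof.** By Assumption 2.1, $\ell'_{-1}(\cdot,y_i)-\ell'_{+1}(\cdot,y_i)$ is constant on the interval $\mathcal Z$, so $\Delta p_i=\Delta q_i$. Applying (2) to $p_i\mathbf x_i$ and $q_i\mathbf w$, and then to $z_i$, shows that the left-hand side equals

$$
\Delta p_i\left(\Delta\mathbf w^{\mathsf T}\bar{\mathbf x}_i+\bar{\mathbf w}^{\mathsf T}\Delta\mathbf x_i\right)+(\bar p_i+\bar q_i)\,\Delta\mathbf w^{\mathsf T}\Delta\mathbf x_i
\;=\;\Delta p_i\,\Delta z_i+(\bar p_i+\bar q_i)\,\Delta\mathbf w^{\mathsf T}\Delta\mathbf x_i .
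$$

Here $\Delta p_i\,\Delta z_i\ge0$ because $\ell'_{-1}(\cdot,y_i)$ is nondecreasing, and $|\bar p_i+\bar q_i|\le2\tau$ by the definition of $\tau$. ■

**Lemma 2** *Under Assumptions 1 and 2,*

$$
\Delta\mathbf w^{\mathsf T}\Delta(\nabla\Omega_{-1})\ge\lambda_{-1}\|\Delta\mathbf w\|^2
\quad\text{and}\quad
\sum_i r_i\,\Delta\mathbf x_i^{\mathsf T}\Delta(\nabla_i\Omega_{+1})\ge\lambda_{+1}\sum_i r_i\|\Delta\mathbf x_i\|^2 .
$$

**Proof.** The first inequality follows from the mean value theorem and the definition of $\lambda_{-1}$. By the same theorem, the left-hand side of the second equals $\sum_{i,j}r_ih_{ij}$, where $h_{ij}=h_{ji}:=\Delta\mathbf x_i^{\mathsf T}(\nabla^2_{ij}\Omega_{+1})\Delta\mathbf x_j$ and the Hessian is taken at one point between $\mathbf x$ and $\tilde{\mathbf x}$. If $r_i\ne r_j$, then one of the two weights differs from $1$, so $h_{ij}=0$ by Assumption 2.3. Hence

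$$
\sum_{i,j}r_ih_{ij}=\sum_{i,j}\sqrt{r_ir_j}\,h_{ij}\ \ge\ \lambda_{+1}\sum_i\|\sqrt{r_i}\,\Delta\mathbf x_i\|^2. \qquad ■
$$

### 3.2 Existence and Uniqueness of the Nash Equilibrium

Let $\Pi$ be the Euclidean projection onto $\mathcal U$. We use its two standard properties: it is $1$-Lipschitz, and a point $\mathbf u\in\mathcal U$ equals $\Pi(\mathbf a)$ exactly when $(\mathbf u-\mathbf a)^{\mathsf T}(\tilde{\mathbf u}-\mathbf u)\ge0$ for all $\tilde{\mathbf u}\in\mathcal U$.

**Theorem 3** (Brückner et al., 2011, Theorem 8) *Under Assumptions 1 and 2, the prediction game has exactly one Nash equilibrium.*

**Proof.** Put $A:=\|\Delta\mathbf w\|$ and $B:=\big(\sum_i r_i\|\Delta\mathbf x_i\|^2\big)^{1/2}$. Since $c_{-1,i}=\sqrt{c_{-1,i}c_{+1,i}}\,\sqrt{r_i}$, the Cauchy–Schwarz inequality gives $\sum_i c_{-1,i}\|\Delta\mathbf x_i\|\le\sqrt C\,B$. By (1) and the two lemmas,

$$
\Delta\mathbf u^{\mathsf T}\Delta\mathbf g\ \ge\ \rho_{-1}\lambda_{-1}A^2-2\tau\sqrt C\,AB+\rho_{+1}\lambda_{+1}B^2 .\tag{3}
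$$

Assumption 2.2 says precisely that this quadratic form in $(A,B)$ is positive definite. As all $r_i$ are positive, there is a constant $\mu>0$ with $\Delta\mathbf u^{\mathsf T}\Delta\mathbf g\ge\mu\|\Delta\mathbf u\|^2$ for all $\mathbf u,\tilde{\mathbf u}\in\mathcal U$.

The map $\mathbf g$ is continuously differentiable on the compact convex set $\mathcal U$, so it has a Lipschitz constant $L>\mu$. Set $\gamma:=\mu/L^2$ and $T(\mathbf u):=\Pi(\mathbf u-\gamma\,\mathbf g(\mathbf u))$. Then

$$
\|\Delta T\|^2\le\|\Delta\mathbf u-\gamma\,\Delta\mathbf g\|^2\le(1-2\gamma\mu+\gamma^2L^2)\|\Delta\mathbf u\|^2=\Big(1-\frac{\mu^2}{L^2}\Big)\|\Delta\mathbf u\|^2 .\tag{4}
$$

Thus $T$ is a contraction of the nonempty complete set $\mathcal U$ and has exactly one fixed point.

Finally, $T(\mathbf u)=\mathbf u$ means that $\mathbf g(\mathbf u)^{\mathsf T}(\tilde{\mathbf u}-\mathbf u)\ge0$ for all $\tilde{\mathbf u}\in\mathcal U$. On a product set, such an inequality holds if and only if it holds for each block separately. The positive weights $r_i$ can therefore be dropped, and the condition becomes

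$$
\nabla_{\mathbf w}\theta_{-1}(\mathbf u)^{\mathsf T}(\tilde{\mathbf w}-\mathbf w)\ge0\quad\forall\,\tilde{\mathbf w}\in\mathcal W,
\qquad
\nabla_{\mathbf x}\theta_{+1}(\mathbf u)^{\mathsf T}(\tilde{\mathbf x}-\mathbf x)\ge0\quad\forall\,\tilde{\mathbf x}\in\mathcal F^n .
$$

Each player's cost is convex in their own action, so these inequalities hold exactly when $\mathbf u$ is a Nash equilibrium. ■

**Remark 4** Equality cannot be allowed in Assumption 2.2. Take $m=n=1$, $\mathcal W=\mathcal F=[-1,1]$, $c_{v,1}=\rho_v=1$, $\ell_v(z,y)=-z$, and $\Omega_v(t)=t^2/2$. Both sides of Assumption 2.2 equal $1$, and all other hypotheses hold. Each player's best response is to copy the other, so every pair $(t,t)$ is an equilibrium. ◇

## 4. Finding the Equilibrium

The proof is constructive. By (4), the projected gradient iterates $\mathbf u^{(k+1)}:=T(\mathbf u^{(k)})$ approach the equilibrium $\mathbf u^*$ from any $\mathbf u^{(0)}\in\mathcal U$, with

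$$
\|\mathbf u^{(k)}-\mathbf u^*\|\le\left(1-\mu^2/L^2\right)^{k/2}\|\mathbf u^{(0)}-\mathbf u^*\|.
$$

The inequality of arithmetic and geometric means, applied to the middle term of (3), shows that one may take

$$
\mu=\left(1-\tau\sqrt{\frac{C}{\rho_{-1}\rho_{+1}\lambda_{-1}\lambda_{+1}}}\right)\min\Big\{\rho_{-1}\lambda_{-1},\ \rho_{+1}\lambda_{+1}\min_i r_i\Big\}.
$$

## 5. Instances of the Game

Second derivatives of the losses entered Section 3 only to show that $\Delta p_i=\Delta q_i$ and that $\mathbf g$ is Lipschitz. Theorem 3 therefore remains true, with the same proof, when Assumptions 1.1 and 2.1 are replaced by a weaker requirement: the losses are convex with locally Lipschitz derivatives, and $\ell'_{-1}(\cdot,y)-\ell'_{+1}(\cdot,y)$ is constant on $\mathcal Z$ for each $y$.

Consider the regularizers $\Omega_{-1}(\mathbf w)=\frac12\|\mathbf w\|^2$ and $\Omega_{+1}(\mathbf x)=\frac1{2n}\|\mathbf x-\mathbf x^\circ\|^2$, where $\mathbf x^\circ$ is the untransformed sample, on action spaces that satisfy Assumption 1.3.

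**Corollary 5** *Let $\psi:\mathbb R\to\mathbb R$ be convex with a Lipschitz derivative such that $0\le\psi'\le1$ and $\psi'(z)+\psi'(-z)=1$. The game with these regularizers and the losses $\ell_{-1}(z,y)=\psi(-yz)$ and $\ell_{+1}(z,y)=\psi(z)$ has exactly one Nash equilibrium if $\rho_{-1}\rho_{+1}>nC$. If $0<\psi'<1$ everywhere, then $\rho_{-1}\rho_{+1}\ge nC$ suffices.*

**Proof.** We have $\ell'_{+1}(z,y)=\ell'_{-1}(z,-1)=\psi'(z)$ and $\ell'_{-1}(z,+1)=\psi'(z)-1$. So the derivatives of the losses differ by a constant, and $\tau\le1$. If $0<\psi'<1$, then $\tau<1$ because $\mathcal Z$ is compact. Moreover, $\lambda_{-1}=1$, $\lambda_{+1}=1/n$, and $\nabla_i\Omega_{+1}$ depends only on $\mathbf x_i$. Theorem 3 applies in the form just described. ■

The choice $\psi'(z)=1/(1+e^{-z})$ gives the Nash logistic regression. Now fix $s>0$, and let $\psi'$ be $0$ to the left of $-s$ and $1$ to the right of $s$. Interpolating by $\frac12+\frac12\sin\frac{\pi z}{2s}$ gives the Nash support vector machine. These two cases recover Corollaries 11 and 15 of Brückner et al. (2011). Interpolating by $\frac12+\frac z{2s}$ gives a Huber loss, which their theorem excludes because it has no second derivative at $\pm s$.

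## 6. Conclusion

We gave a short and constructive proof of the theorem of Brückner, Kanzow, and Scheffer at its full strength. Each part of Assumption 2 is used once. Equal curvature of the losses gives the identity in Lemma 1. The condition on the cost factors lets the weights pass through the data generator's regularizer in Lemma 2. The bound on the regularization parameters is the discriminant condition for the two-variable form (3). A projected gradient step is then a contraction, and its fixed point is the only Nash equilibrium.

## References

Alberto Bemporad and Tatiana Tatarenko. Learning parametric monotone games. arXiv:2609.02494, 2026.

Michael Brückner and Tobias Scheffer. Nash equilibria of static prediction games. In *Advances in Neural Information Processing Systems 22*, pages 171–179, 2009.

Michael Brückner, Christian Kanzow, and Tobias Scheffer. Static prediction games for adversarial learning problems. Preprint 304, Institute of Mathematics, University of Würzburg, 2011.

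Michael Brückner, Christian Kanzow, and Tobias Scheffer. Static prediction games for adversarial learning problems. *Journal of Machine Learning Research*, 13:2617–2654, 2012.

Dmitriy Drusvyatskiy and Courtney Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 178:503–558, 2019. arXiv:1605.00125.

Francisco Facchinei and Jong-Shi Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.

Jacques-Louis Lions and Guido Stampacchia. Variational inequalities. *Communications on Pure and Applied Mathematics*, 20(3):493–519, 1967.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33(3):520–534, 1965.

Samuel Rota Bulò, Battista Biggio, Ignazio Pillai, Marcello Pelillo, and Fabio Roli. Randomized prediction games for adversarial machine learning. *IEEE Transactions on Neural Networks and Learning Systems*, 28(11):2466–2478, 2017. arXiv:1609.00804.
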